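# A Sharp Noise Threshold for the Existence of Regularized Bayesian Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Bayesian best response (RBBR) learning dynamic is well posed in every strongly Lipschitz Bayesian population game. We ask whether it must have a rest point. Let $\kappa$ be the Lipschitz constant of the game, $\epsilon$ the noise parameter and $\gamma$ the modulus of strong convexity of the regularizer. With two strategies, every such game has a regularized Bayesian equilibrium if and only if $\kappa\le 2\epsilon\gamma$. This is twice the range given by the contraction principle. Above the threshold even approximate rest points can fail to exist, for every regularizer and every number of strategies. Nonexistence also occurs under ordinary random matching: we construct a three-player game with two actions, continuous payoffs and pairwise independent types that has no approximate equilibrium, even ex ante.

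**Keywords:** Regularized Bayesian Best Response Learning; Strongly Lipschitz Games; Existence of Equilibrium; Pairwise Independence.

**Mathematics Subject Classification:** 91A07, 91A22, 91A27, 47H08, 47H10.

## 1. Introduction

This paper asks how much noise guarantees a regularized equilibrium in a heterogeneous population. Mukherjee and Roy (2021), building on Ely and Sandholm (2005), study the RBBR learning dynamic under two separate hypotheses. They obtain rest points when the game is *weakly continuous*, and unique solutions when it is *strongly Lipschitz*. To make trajectories relatively compact, they also assume that the type space is compact and that payoffs are Lipschitz in the type. We examine what the strong Lipschitz condition gives by itself.

Our motivation is that the two hypotheses differ in natural games. Suppose that agents are matched in triples, and that any two types in a triple are independent. No agent then knows anything about a single opponent, and the population game is strongly Lipschitz. An agent may still know how her two opponents are related to each other, and this can destroy weak continuity.

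The answer rests on the following observation. In a strongly Lipschitz game the regularized best response is Lipschitz from $L^1$ to $L^\infty$, with constant $L=\kappa/(\epsilon\gamma)$. For a single pair of strategies this only says that distances grow by a factor of at most $L$. But the mean distance between many points of an interval is at most half its length. With two strategies, the separation of an infinite family is therefore multiplied by at most $L/2$.

Our results are as follows. Theorem 3.1 gives equilibria and relatively compact trajectories beyond the contraction range, for any number of strategies and with no regularity in the type. With two strategies it gives equilibria up to and including $L=2$. Theorem 3.2 shows that the constant 2 cannot be increased. Theorem 4.1 gives a three-player game with pairwise independent types and no approximate equilibrium.

We now discuss earlier work. Zusai (2018) treats existence and well-posedness in heterogeneous populations through revision protocols, and Cianfanelli and Como (2023) prove global stability at large noise for finitely many populations. Under the strong Lipschitz condition alone, the fixed point theorems that apply directly stop at $L=1$. These are the contraction principle and the theorems on nonexpansive maps, such as that of Sine (1979) and Soardi (1979). Lin and Sternfeld (1985) construct Lipschitz maps without approximate fixed points, using one norm on both sides. In that setting, averaging with the identity brings the Lipschitz constant arbitrarily close to 1. The identity is not Lipschitz from $L^1$ to $L^\infty$, and we know of no earlier determination of the critical constant for this pair of norms.

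With finitely many players and actions, equilibria exist when the prior is absolutely continuous with respect to the product of its marginals (Milgrom and Weber, 1985; see Kojevnikov and Song, 2025, for an extension). Without this condition, Simon (2003) ruled out measurable equilibria, Hellman (2014) ruled out interim approximate equilibria, and Simon and Tomkowicz (2018, 2022) ruled out ex ante approximate equilibria. In each of these examples, some player's type confines an opponent's type to a finite set. To our knowledge, ours is the first such example with pairwise independent types.

Several of our tools are borrowed. The existence proof combines the argument of Darbo (1955) with the averaging behind Plotkin's bound for codes. Its critical case uses minimal invariant order intervals, as Sine and Soardi do, and an analogue of the Goebel–Karlovitz lemma. Both counterexamples follow Lin and Sternfeld in pushing a fixed point to infinity along a ray. The prior in Theorem 4.1 is modelled on the noisy three-query test of Håstad (2001), and the simulation of arithmetic by best responses is familiar from Daskalakis, Goldberg and Papadimitriou (2009).

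Section 2 describes the model, Section 3 states the threshold, and Section 4 treats random matching. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Basic notations

Let $S=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta\subset\mathbb R^n$ be the simplex over $S$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norms of $L^p$ and $\ell^p$. Put $x^+=\max(x,0)$ and $[x]_a^b=\min(\max(x,a),b)$.

### 2.2 Model

A **type space** is a Polish space $\Omega$ with a Borel probability measure $\xi$. The set $\Sigma$ of **Bayesian strategies** consists of the measurable maps $\Omega\to\Delta$, modulo null sets, with the $L^1$ norm. A **Bayesian population game** is a map $\mathcal G:\Sigma\times\Omega\to\mathbb R^n$ that is measurable in the type.

**Definition 2.1.** The game $\mathcal G$ is **$\kappa$-strongly Lipschitz** if, for $\xi$-a.e. $\omega$,
$$\|\mathcal G(\sigma,\omega)-\mathcal G(\sigma',\omega)\|\le\kappa\|\sigma-\sigma'\|_1\qquad\text{for all }\sigma,\sigma'\in\Sigma .$$
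It is **weakly continuous** if $\mathcal G(\cdot,\omega)$ is continuous in the weak topology for $\xi$-a.e. $\omega$.

**Example 2.1 (Three angles with sum zero).** Let $n=2$ and $\Omega=\mathbb R/\mathbb Z$ with Lebesgue measure. Put $\mathcal G^2=0$ and $\mathcal G^1(\sigma,\omega)=\int\sigma^1(x)\sigma^1(-\omega-x)\,dx$. This game is strongly Lipschitz. It is not weakly continuous: the functions $\sigma_k^1=\frac12(1+\cos2\pi k\omega)$ converge weakly to $\frac12$, while $\mathcal G^1(\sigma_k,\omega)=\frac14+\frac18\cos 2\pi k\omega$.

A **regularizer** is a lower semicontinuous function $\mathbf v:\Delta\to\mathbb R\cup\{\infty\}$ that is finite on the relative interior and strongly convex on $\Delta$. Throughout, $\gamma>0$ is the *largest* number such that $\mathbf v-\frac\gamma2\|\cdot\|^2$ is convex. For $\epsilon>0$, set
$$Q_\epsilon(u)=\arg\max_{y\in\Delta}\{\langle y,u\rangle-\epsilon\mathbf v(y)\},\qquad \beta_\epsilon[\sigma](\omega)=Q_\epsilon(\mathcal G(\sigma,\omega)).$$
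The map $Q_\epsilon$ is the gradient of the convex conjugate of $\epsilon\mathbf v$. By the duality between strong convexity and Lipschitz gradients, its least Lipschitz constant is exactly $1/(\epsilon\gamma)$ (Rockafellar and Wets, 1998, Proposition 12.60). Hence
$$\|\beta_\epsilon[\sigma]-\beta_\epsilon[\sigma']\|_\infty\le\frac{\kappa}{\epsilon\gamma}\|\sigma-\sigma'\|_1. \tag{1}$$
The **RBBR learning dynamic** is $\dot\sigma=\beta_\epsilon[\sigma]-\sigma$. Its rest points are the **regularized Bayesian equilibria**.

## 3. Existence of regularized Bayesian equilibria

We begin with the positive result. Put $c_2=2$, and $c_n=\sqrt{n/(n-1)}$ for $n\ge3$.

**Theorem 3.1.** *Let $\mathcal G$ be a $\kappa$-strongly Lipschitz game on an arbitrary type space.*

*(i) If $\kappa<c_n\epsilon\gamma$, then the set of regularized Bayesian equilibria is nonempty and norm compact, and every trajectory of the RBBR dynamic is relatively norm compact.*

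*(ii) If $n=2$ and $\kappa=2\epsilon\gamma$, then a regularized Bayesian equilibrium exists.*

**Proof:** See Appendix A.2. ∎

The converse holds for every regularizer, smooth or not.

**Theorem 3.2.** *Let $n\ge2$ and $\kappa>2\epsilon\gamma$. There is a bounded $\kappa$-strongly Lipschitz game on a compact type space such that*
$$\inf_{\sigma\in\Sigma}\|\beta_\epsilon[\sigma]-\sigma\|_1>0 .$$

**Proof:** See Appendix A.3. ∎

In this game the speed of the dynamic is bounded away from zero on the whole state space. The two theorems together give the exact threshold.

**Corollary 3.1.** *Every $\kappa$-strongly Lipschitz game with two strategies has a regularized Bayesian equilibrium at noise $\epsilon$ if and only if $\kappa\le2\epsilon\gamma$.*

For the Shannon–Gibbs entropy $\gamma=2$. Logit equilibria are thus guaranteed exactly when $\epsilon\ge\kappa/4$, whereas the contraction principle requires $\epsilon>\kappa/2$.

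**Remark 3.1.** For $n\ge3$ we do not determine the critical value of $\kappa/(\epsilon\gamma)$. The theorems place it between $\sqrt{n/(n-1)}$ and $2$.

## 4. Nonexistence in games with pairwise independent types

We next show that nonexistence does not require general nonlinear payoff functionals. Expected payoffs from random matching suffice.

**Definition 4.1.** A **three-player matching game** consists of a prior $\nu$ on $\Omega^3$, invariant under cyclic permutations and with marginals $\xi$, and a bounded Borel function $u:S^3\times\Omega^3\to\mathbb R$. Player $i\in\mathbb Z/3\mathbb Z$ observes $\omega_i$, chooses $A_i\in S$ and receives $u(A_i,A_{i+1},A_{i+2},\omega_i,\omega_{i+1},\omega_{i+2})$. A profile in $\Sigma^3$ is a **Harsanyi $\delta$-equilibrium** if no player can raise her ex ante expected payoff by more than $\delta$.

The three players need not use the same strategy.

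**Theorem 4.1.** *There is a three-player matching game with two actions, a compact type space, continuous payoffs and pairwise independent types that has no Harsanyi $\delta$-equilibrium for some $\delta>0$.*

**Proof:** See Appendix A.4. ∎

The hypothesis of Milgrom and Weber therefore cannot be checked pair by pair, even if one asks only for approximate equilibria. Three players are necessary, because with two their theorem applies.

In the population game associated with a matching game, $\mathcal G^j(\sigma,\omega)$ is the expected payoff of type $\omega$ from action $j$ when both opponents use $\sigma$.

**Corollary 4.1.** *The population game associated with Theorem 4.1 is strongly Lipschitz and has no Bayesian equilibrium. For every regularizer and all sufficiently small $\epsilon$, it has no regularized Bayesian equilibrium.*

**Proof:** See Appendix A.5. ∎

## A. Appendix

Auxiliary notation is local to each subsection.

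### A.1 Preliminaries on noncompact sets

For a nonempty bounded subset $A$ of a Banach space, let $\operatorname{sep}(A)$ be the supremum of the $r\ge0$ such that $A$ contains a sequence whose terms are at mutual distance at least $r$. It vanishes exactly when $A$ is relatively compact, and it is unchanged by taking the closure or adding a point. We use two known results.

**Theorem A.1 (Arias de Reyna, 1991).** *A bounded subset of a Banach space and its convex hull have the same separation.*

**Theorem A.2 (Jung's theorem).** *A subset of $\mathbb R^d$ of diameter $D$ lies in a ball of radius $D\sqrt{d/(2d+2)}$.*

**Lemma A.1.** *Let $K\subset L^1(\Omega;\mathbb R^{n-1})$ be nonempty, closed, bounded and convex. Let $T:K\to K$ satisfy $\|Tf-Tg\|_\infty\le L\|f-g\|_1$ with $L<c_n$. Then every $f_0\in K$ lies in a compact convex $T$-invariant set, and the set of fixed points of $T$ is nonempty and compact.*

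**Proof:** If $x_1,\dots,x_N\in\mathbb R^{n-1}$ have diameter at most $D$, then
$$N^{-2}\sum_{k,l}\|x_k-x_l\|\le D/c_n. \tag{2}$$
For $n=2$ the left side is $\int2F(1-F)\le D/2$, where $F$ is the empirical distribution function. For $n\ge3$, the mean squared distance is twice the variance, and so is at most $D^2(n-1)/n$ by Theorem A.2.

Let $A\subset K$ and $r'>\operatorname{sep}(A)$. Suppose that $f_k\in A$ and that the $Tf_k$ are at mutual distance at least $r$. By Ramsey's theorem we may pass to a subsequence with $\|f_k-f_l\|_1<r'$ for all $k,l$. For almost every $\omega$, the points $Tf_k(\omega)$ then have diameter at most $Lr'$. Integrating (2) gives $(1-1/N)r\le Lr'/c_n$ for every $N$. Therefore
$$\operatorname{sep}(TA)\le (L/c_n)\operatorname{sep}(A). \tag{3}$$

Let $C$ be the smallest closed convex invariant set containing $f_0$. It is the closed convex hull of $\{f_0\}\cup TC$, so $\operatorname{sep}(C)=\operatorname{sep}(TC)$ by Theorem A.1. By (3), $C$ is compact, and Schauder's theorem gives a fixed point. The set of fixed points is closed and equals its own image, so it is compact by (3). ∎

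### A.2 Proof of Theorem 3.1

For part (i), identify the affine hull of $\Delta$ with $\mathbb R^{n-1}$ and apply Lemma A.1 to $\beta_\epsilon$, using (1). A trajectory solves
$$\sigma_t=e^{-t}\sigma_0+\int_0^te^{s-t}\beta_\epsilon[\sigma_s]\,ds .$$
The Picard iterates of this equation stay in any closed convex invariant set containing $\sigma_0$. Hence the trajectory is relatively compact.

For part (ii), identify $\sigma$ with its first coordinate. Then $\beta_\epsilon$ becomes a self-map $T$ of $\{f:0\le f\le1\}$ with
$$\|Tf-Tg\|_\infty\le2\|f-g\|_1 .$$
Suppose that $T$ has no fixed point. An *order interval* is a set $[g,h]=\{f:g\le f\le h\}$. By taking essential suprema and infima of the endpoints, we see that a chain of nonempty order intervals intersects in a nonempty order interval. Zorn's lemma thus gives a minimal nonempty invariant order interval $I$.

Call a sequence $f_k\in I$ *approximately fixed* if $\|Tf_k-f_k\|_1\to0$. Such sequences exist, by Lemma A.1 applied to $(1-\delta)T+\delta f_0$ with $f_0\in I$.

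**Lemma A.2.** *There are a function $c$ and a constant $a>0$ such that $I=[c-a,c+a]$. Every approximately fixed sequence satisfies $f_k\to c$ weakly and $|f_k-c|\to a$ in $L^1$.*

**Proof:** Take an approximately fixed sequence. By Ramsey's theorem and diagonalization, pass to a subsequence such that $\|f_k-f_l\|_1\to a$ as $k,l\to\infty$ with $k\ne l$. Here $a>0$, since otherwise the subsequence converges to a fixed point.

The pointwise upper and lower limits of $Tf_k$ differ by at most $2a$. Let $c$ be their midpoint and put $w_k=[Tf_k-c]_{-a}^a$. Then $\|f_k-c-w_k\|_1\to0$. Pass to a further subsequence along which $w_k\to w$ and $a-|w_k|\to e$ weakly in $L^2$.

For $|x|,|y|\le a$ we have
$$a^2-xy-a|x-y|=(a-\max(x,y))(a+\min(x,y))\ge(a-|x|)(a-|y|)\ge0. \tag{4}$$
Substitute $x=w_k$ and $y=w_l$, integrate, and let $l\to\infty$ and then $k\to\infty$. This gives $-\int w^2\ge\int e^2$. Hence $w_k\to0$ weakly and $|w_k|\to a$ in $L^1$.

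It follows that $\limsup w_k=a$ almost everywhere. Otherwise $w_k$ would tend to $-a$ in measure on a set of positive measure. Similarly $\liminf w_k=-a$. The upper and lower limits of $Tf_k$ are therefore $c\pm a$, and $[c-a,c+a]\subset I$.

Now let $|g-c|\le a$. By (4),
$$a\|g-c-w_k\|_1\le a^2-\int(g-c)w_k\longrightarrow a^2 .$$
Thus $\limsup\|Tg-Tf_k\|_\infty\le2a$, which forces $|Tg-c|\le a$. So $[c-a,c+a]$ is invariant, and it equals $I$ by minimality. In particular, $c$ and $a$ do not depend on the sequence or subsequence, and the asserted limits hold along the whole sequence. ∎

The substitution $f\mapsto(f-c)/a$ preserves the Lipschitz bound, so we may assume $I=[-1,1]$. For $0<\delta<1$, the set $F_\delta=\{f\in I:f=(1-\delta)Tf\}$ is nonempty and compact by Lemma A.1. By Lemma A.2, we can fix $\delta<1/8$ such that, for $f\in I$,
$$\|Tf-f\|_1\le\delta\quad\Longrightarrow\quad\|1-|f|\|_1\le1/100. \tag{5}$$
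If $(f_k)$ is approximately fixed, then $\|f_k-f\|_1\ge\int(f_k-f)f_k\to1$, uniformly for $f$ in the compact set $F_\delta$. We can therefore choose $0<\delta'<\delta$ with $\operatorname{dist}(F_{\delta'},F_\delta)>1/2$.

Let $\lambda:I\to[\delta',\delta]$ be continuous, equal to $\delta'$ where $\operatorname{dist}(g,F_\delta)\le1/8$, and equal to $\delta$ where $\operatorname{dist}(g,F_\delta)\ge1/4$. By Lemma A.1, some compact convex set containing $0$ is invariant under $(1-\delta')T$. It is then invariant under $g\mapsto(1-\lambda(g))Tg$, so this map has a fixed point $g$. The choice of $\lambda$ and $\delta'$ forces $1/8<\operatorname{dist}(g,F_\delta)<1/4$.

Take $f\in F_\delta$ at this distance from $g$. Both functions are within $\delta$ of their images in $L^\infty$, so $\|f-g\|_\infty\le2\delta+1/2<1$. Numbers $x,y\in[-1,1]$ with $|x-y|\le1$ satisfy $|x-y|\le(1-|x|)+(1-|y|)$. By (5), $\|f-g\|_1\le1/50$, a contradiction. ∎

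### A.3 Proof of Theorem 3.2

The theorem follows from a scalar construction.

**Lemma A.3.** *For every $L>2$ there are a compact type space and a map $T$ from $L^1$ into a uniformly bounded set of Borel functions such that $|Tf(\omega)-Tg(\omega)|\le L\|f-g\|_1$ for all $f,g,\omega$, and $\inf_f\|Tf-f\|_1>0$.*

**Proof:** Let $t>0$ be sufficiently small and put $\delta=t^2$. All constants in $O(\cdot)$ are absolute.

*Step 1: Reading a two-valued function.* Give $\Omega=[0,1]\times\{-1,1\}^{\mathbb Z}$ the uniform product measure. For $\tau\in\mathbb R$, put $s_\tau(y,r)=r_{\lfloor\tau+y\rfloor}$. For fixed $\tau$, the functions $s_{\tau+k}$, $k\in\mathbb Z$, are independent fair signs. Also $\|s_\tau-s_{\tau'}\|_1\le|\tau-\tau'|$. Define
$$u_\tau(f)=2\int_{s_\tau=1}f-2\inf_{b\in\mathbb R}\int_{s_\tau=-1}|f-b|,\qquad l_\tau(f)=2\int_{s_\tau=-1}f+2\inf_{b\in\mathbb R}\int_{s_\tau=1}|f-b| .$$
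These functionals are Borel in $\tau$ and have three properties.

(a) They are 2-Lipschitz on $L^1$. For constants $P,R$, their values at $P+Rs_\tau$ are $P+R$ and $P-R$ respectively.

(b) $u_\tau(f)-l_\tau(f)\le2\int fs_\tau$.

(c) $u_\tau(f)\le l_{\tau+k}(f)$ for every integer $k\ne0$.

Property (b) is immediate, and so is (a), because the two integrals in each formula are over disjoint sets. For (c), let $f_{\pm\pm}$ be the means of $f$ on the four cells determined by $(s_\tau,s_{\tau+k})$. Then
$$2u_\tau\le f_{++}+f_{+-}-|f_{-+}-f_{--}|,\qquad 2l_{\tau+k}\ge f_{+-}+f_{--}+|f_{++}-f_{-+}|,$$
and the triangle inequality gives (c).

Let $\bar s_\tau,\bar u_\tau,\bar l_\tau$ be the averages of $s_x,u_x,l_x$ over $x\in[\tau,\tau+\delta]$. Put $c=\int f$ and $a=\|f-c\|_1$. By (a), $u_\tau$ and $l_\tau$ lie within $2a$ of $c$. Hence $\bar u_\tau$ and $\bar l_\tau$ are $(4a/\delta)$-Lipschitz in $\tau$. The function $\bar s_\tau$ is $(2/\delta)$-Lipschitz in $\tau$ pointwise and 1-Lipschitz in $L^1$. Moreover $\|\bar s_\tau-s_x\|_1\le\delta$ for $x\in[\tau,\tau+\delta]$.

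Given a coset $\theta\in\mathbb R/\mathbb Z$, put
$$U=\sup_{\tau\in\theta}\bar u_\tau,\qquad V=\inf_{\tau\in\theta}\bar l_\tau,\qquad m=\frac{U+V}2,\qquad\alpha=\frac{(U-V)^+}2 .$$
If $\alpha>0$, then by (c) exactly one $\tau\in\theta$ has $\bar u_\tau>\bar l_\tau$, and it attains both extrema. We call it the *label*. By (a) and (b),
$$|m-c|\le2a,\qquad\alpha\le a,\qquad\text{and }\ \alpha\le\int f\bar s_\tau\ \text{ if $\tau$ is the label.} \tag{6}$$
Property (a) also gives the following decoding rule.

**(D)** Let $\tau'\in\theta$, $R\ge0$ and $\|f-P-R\bar s_{\tau'}\|_1\le e$. If $R>2(e+\delta R)$, then $\alpha>0$ and $\tau'$ is the label. Whenever $\tau'$ is the label, $|m-P|$ and $|\alpha-R|$ are at most $2(e+\delta R)$.

*Step 2: The map.* We let the coset depend on $f$. Put
$$z=c+\mathrm ia,\quad w=\frac{\mathrm i-z}{\mathrm i+z},\quad\varrho=-\log(1-|w|)\in[0,\infty],\quad\theta=\frac{\arg w}{2\pi}+\mathbb Z,\quad\tau_0=\frac{\arctan c}{\pi}.$$
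When $a=0$ we have $\tau_0\in\theta$. The identities $1-|w|^2=4a/|\mathrm i+z|^2$ and $|dw/dz|=2/|\mathrm i+z|^2$ give
$$a|\nabla\varrho|\le1,\qquad a|\nabla\theta|\le e^{-\varrho}\qquad\text{when }a>0\text{ and }\varrho\ge1, \tag{7}$$
with gradients taken in $(c,a)$. Choose the following constants in order.

- Take $N\ge1/t$ with $e^{-N}\le t^3$.
- Take $M\ge1$ such that $|z|\ge M/3$ implies $\varrho\ge2N+1$ and $\theta\cap[-\frac14,\frac14]=\emptyset$. This is possible because $w\to-1$ as $|z|\to\infty$.
- Take $\mu>0$ such that $(M+2)\sqrt\mu\le\delta$ and such that $a\le3\sqrt\mu$ implies $\varrho\ge2N+1$.

Define
$$\chi=[\varrho/N-1]_0^1,\qquad p=[c+\chi(m-c)]_{-M}^M,\qquad q=\min(\chi\alpha,M).$$
If $\chi=0$, these formulas do not involve $\theta$, so the point $w=0$ causes no difficulty. If $q>0$, let $\tau$ be the label and put
$$\Theta=2\pi\,[\varrho-2N]_0^1\,[2\tau+\tfrac12]_0^1 .$$
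Finally, set
$$Tf=(1-\mu)p+tq\sin\Theta+q(1-t\cos\Theta)\bar s_\tau+\mu\bar s_{\tau_0}, \tag{8}$$
omitting the terms that contain $q$ when $q=0$. Clearly $|Tf|\le4M$.

*Step 3: The Lipschitz bound.* Let $f$ move at unit speed along a segment in $L^1$, so that $|\dot c|\le1$ and $|\dot z|\le3$. The bound is immediate if the segment consists of constants. Otherwise $a$ vanishes at no more than one point, and $Tf(\omega)$ is continuous there by (6). Elsewhere $p$ and $q$ are locally Lipschitz. Almost everywhere on $\{\chi>0\}$, (6) and (7) give
$$|\dot m|+|\dot\alpha|\le\max(|\dot U|,|\dot V|)\le2+\frac{4a}\delta|\dot\theta|\le2+12t,\qquad|\dot\chi|(|m-c|+\alpha)\le9t .$$
Before truncation, $(p,q)$ equals $(1-\chi)(c,0)+\chi(m,\alpha)$. Hence $|\dot p|+|\dot q|\le2+21t$ almost everywhere.

On the open set $\{q>0\}$ the label is a continuous lift of $\theta$, because $\bar u_\tau>\bar l_\tau$ is an open condition. Since $q\le a$, on this set we have
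$$q|\dot\tau|\le3t^3,\qquad q|\dot{\bar s}_\tau(\omega)|\le6t,\qquad q|\dot\Theta|=O(1).$$
The terms of (8) containing $q$ are together bounded by $3q$. They therefore remain Lipschitz across $\{q=0\}$, with derivative zero almost everywhere on that set. The last term of (8) has derivative $O(\mu/\delta)=O(t)$. Thus $Tf(\omega)$ is $(2+O(t))$-Lipschitz in $f$, which suffices for small $t$.

*Step 4: The displacement.* Suppose that $\|Tf-f\|_1\le\delta\mu$. We derive a contradiction in two cases.

*Case 1: $q\ge\sqrt\mu$.* Here $(M+2)\mu\le\delta q$, so (8) and (D) give
$$m=p+tq\sin\Theta+O(\delta q),\qquad\alpha=q-tq\cos\Theta+O(\delta q). \tag{9}$$
Since $\alpha\ge q$, we get $\cos\Theta\le O(t)$, and so $\Theta\notin\{0,2\pi\}$. This forces $\varrho>2N$ and $|z|<M/3$. Then $\chi=1$, and (6) gives $p=m$ and $q=\alpha$. Now (9) says that both $\sin\Theta$ and $\cos\Theta$ are $O(t)$, which is impossible.

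*Case 2: $q<\sqrt\mu$.* By (8), $a\le2\delta\mu+(1+t)q+\mu\le3\sqrt\mu\le\delta$. Hence $\varrho\ge2N+1$, $q=\alpha$ and $p=[m]_{-M}^M$. On the vertical segment from $c$ to $z$ we have $|w|\ge1/2$ and $|dw/dz|\le2$. So some $\tau_1\in\theta$ satisfies $|\tau_1-\tau_0|\le a$. With $P=(1-\mu)p+tq\sin\Theta$, we obtain
$$\|f-P-q(1-t\cos\Theta)\bar s_\tau-\mu\bar s_{\tau_1}\|_1\le2\delta\mu. \tag{10}$$

We claim that $q>0$ and $\tau=\tau_1$. If $q>0$ and $\tau\ne\tau_1$, then $|\tau|>1/4$, so $\cos\Theta=1$. Independence gives $|\int\bar s_\tau\bar s_{\tau_1}|\le2\delta$. By (6) and (10),
$$q\le\int f\bar s_\tau\le(1-t)q+4\delta\mu,$$
so $q\le4t\mu$. Thus, if the claim fails in either way, (10) yields $\|f-P-\mu\bar s_{\tau_1}\|_1\le6t\mu$. But then (D) shows that $\alpha>0$ with label $\tau_1$. This proves the claim.

Apply (D) to (10) once more. Up to errors $O(t(tq+\mu))$,
$$tq\cos\Theta=\mu,\qquad tq\sin\Theta=(m-p)+\mu p .$$
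The first relation gives $\mu\le2tq$, so the errors are $O(t^2q)$. Also $\Theta=\Theta^*+O(\delta)$, where $\Theta^*=\pi+[4\arctan m]_{-\pi}^{\pi}$. With $x=\mu/(tq)>0$, we get
$$\cos\Theta^*=x+O(t),\qquad-\sin\Theta^*+\frac{m-p}{tq}+xp=O(t).$$
Each of the three terms on the left of the second relation is zero or has the sign of $m$. Hence each is $O(t)$. The first relation now forces $\cos\Theta^*=1+O(t)$ and $x\ge1/2$. Therefore $p=O(t)$, so $m=p$ and $\Theta^*=\pi+O(t)$. This contradicts $\cos\Theta^*=1+O(t)$. ∎

We now prove the theorem. The Lipschitz map $Q_\epsilon$ is the gradient of a convex function, so it has a symmetric positive semidefinite derivative almost everywhere. The essential supremum of the norm of this derivative is $1/(\epsilon\gamma)>2/\kappa$. Choose a point $u_0$ of differentiability where the derivative has a unit eigenvector $e$ with eigenvalue $\lambda>2/\kappa$.

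Take $T$ from Lemma A.3 with $L=\kappa\lambda$. For $h>0$, define
$$f_\sigma=h^{-1}\langle\sigma-Q_\epsilon(u_0),e\rangle,\qquad\mathcal G(\sigma,\omega)=u_0+\frac h\lambda\,Tf_\sigma(\omega)\,e .$$
This game is bounded and $\kappa$-strongly Lipschitz. Since $T$ is bounded, differentiability at $u_0$ gives $\|f_{\beta_\epsilon[\sigma]}-Tf_\sigma\|_\infty\to0$ as $h\to0$, uniformly in $\sigma$. For small $h$ and every $\sigma$, it follows that
$$\|\beta_\epsilon[\sigma]-\sigma\|_1\ge h\|f_{\beta_\epsilon[\sigma]}-f_\sigma\|_1\ge\frac h2\inf_f\|Tf-f\|_1>0. \qquad ∎$$

### A.4 Proof of Theorem 4.1

We construct a map on sequences that has no approximate fixed point. We then express it through bilinear operations on functions, and finally carry out those operations in a game.

#### A.4.1 A map on sequences

Sequences are indexed by $k\ge0$ and extended by zero to negative indices. For real $\tau\ge0$, let $e_\tau=((1-|k-\tau|)^+)_{k\ge0}$. The cone $\Lambda=\{\lambda e_\tau:\lambda,\tau\ge0\}$ consists of the nonnegative sequences supported on two consecutive indices. Define $\Psi:\Lambda\to\Lambda$ by
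$$\Psi(\lambda e_\tau)=4[\lambda-1]_0^1\,e_{\tau'},\qquad\tau'=\big(\tau+[\lambda-3]_{-1}^1\big)^+ .$$
The $k$-th coordinate vanishes unless $|\tau-k|<2$, and in that case $e_\tau$ is supported in $[k-2,k+2]$. Using Tietze's extension theorem, we can therefore write
$$\Psi(y)_0=\psi_0(y_0,y_1,y_2),\qquad\Psi(y)_k=\psi(y_{k-2},\dots,y_{k+2})\quad(k\ge1), \tag{11}$$
where $\psi_0$ and $\psi$ are continuous on $\mathbb R^3$ and $\mathbb R^5$, and $\psi(0)=0$.

For nonnegative $x\in\ell^2$ and $\zeta\ge0$, put
$$b=\Big(\sum_{|k-l|\ge2}x_k^{24}x_l^{24}\Big)^{1/48},\qquad y_k=(x_k-b-\zeta)^+,$$
$$H=4\Big(\min\Big\{1-2\Big(\sum_{k\ge1}x_k^{24}\Big)^{1/24},\ 2-x_0-x_1\Big\}\Big)^+ .$$
Since $b\ge\min(x_k,x_l)$ whenever $|k-l|\ge2$, we have $y\in\Lambda$. Set $F_\zeta(x)=He_0+\Psi(y)$. Note that $\|F_\zeta(x)\|_1\le8$.

**Lemma A.4.** *For some $\zeta>0$, we have $\inf\{\|F_\zeta(x)-x\|_2:x\ge0,\ \|x\|_2\le18\}>0$.*

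**Proof:** Write $y=\lambda e_\tau$. If $H>0$ and $\Psi(y)\ne0$, then $\sum_{k\ge1}y_k<1<\lambda$. Hence $y_0>0$, $\tau<1$ and $\lambda\le x_0+x_1<2$, so $\Psi(y)$ is a multiple of $e_0$. It follows that $F_\zeta$ always takes values in $\Lambda$, and that $H=0$ when $\lambda\ge2$.

Now take $\zeta=0$ and $x=\lambda e_\tau\in\Lambda$, so that $y=x$. Then $F_0(x)\ne x$, for the following reasons.

- If $\lambda\ge2$, equality would require $\lambda=4$, and then $\tau'=\tau+1$.
- If $\lambda<2$ and $x$ is a multiple of $e_0$, then $F_0(x)=4e_0$.
- If $0<\lambda<2$ and $\tau>0$, then $F_0(x)$ is a multiple of $e_0$ or of $e_{(\tau-1)^+}$.

The quantity $\|F_0(x)-x\|_\infty$ is continuous in $(\lambda,\tau)$, is 1-periodic in $\tau$ for $\tau\ge3$, and is at least 2 for $\lambda\ge20$. By compactness it is bounded below on $\Lambda$ by some $c_0>0$.

For general $x$, put $Y=F_\zeta(x)\in\Lambda$. Then $\|F_0(Y)-F_\zeta(x)\|_\infty\ge c_0$. By (11), the map $(x,\zeta)\mapsto F_\zeta(x)$ is uniformly continuous from bounded subsets of $\ell^2_+\times[0,\infty)$ into $\ell^\infty$. So $\zeta$ and $\|Y-x\|_2$ cannot both be arbitrarily small. ∎

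We fix this $\zeta$ and write $F=F_\zeta$.

#### A.4.2 A system of equations

Let $X$ be the product space with independent coordinates $\eta_0,\eta_1,\dots$, each of mean zero and taking as its values the two roots of $x^2=x+1$. Then $|\eta_k|\le2$ and $\mathbb E\eta_k^2=\mathbb E\eta_k^3=1$. Put $\eta_k=0$ for $k<0$. For $f,f'\in L^2(X)$, define
$$\hat f(k)=\mathbb E[f\eta_k],\qquad B_{d,e}(f,f')=\sum_{k\ge0}\hat f(k+d)\hat f'(k+e)\eta_k,\qquad B=B_{0,0}.$$
By the inequalities of Bessel and Cauchy–Schwarz,
$$\|B_{d,e}(f,f')\|_\infty\le2\|f\|_2\|f'\|_2. \tag{12}$$

Let $J$ be a finite set, whose elements we call *registers*. A *configuration* gives each player $i$ a function $f_i=(f_i^j)_{j\in J}\in L^2(X;\mathbb R^J)$. Her *signal* $g_i:X\to\mathbb R^D$ lists
$$\eta_0,\qquad\mathbb Ef_{i+1}^j,\qquad\hat f_{i+1}^j(k),\qquad B_{d,e}(f_{i+1}^j,f_{i+2}^{j'}), \tag{13}$$
for $j,j'\in J$, $0\le k\le2$ and integers $|d|,|e|\le2$. We append a zero if necessary to make $D$ odd.

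**Lemma A.5.** *There are a finite set $J$ and $\Phi\in C_c^\infty(\mathbb R^D;\mathbb R^J)$ such that $\max_i\|f_i-\Phi(g_i)\|_2$ is bounded away from zero over all configurations.*

**Proof:** We first construct a bounded continuous $\Phi$. There is a main register $\mathsf a$. Each further register is required to equal a function of signals formed from earlier registers. Suppose for now that $\|\mathsf a_i\|_2\le18$ and that these further equations hold exactly.

The first two equations are
$$\mathsf b_i=B(\mathsf a_{i+1},\mathsf a_{i+2}),\qquad\mathsf z_i=B(\mathsf a_{i+1},\mathsf a_{i+2})\cdot B(\mathsf b_{i+1},\mathsf b_{i+2}),$$
where the product is pointwise. The moment $\mathbb E[\eta_k\eta_l\eta_m]$ equals 1 if $k=l=m$ and 0 otherwise. Hence, for all three players,
$$\hat{\mathsf z}_i(k)=z_k:=x_k^6,\qquad\text{where }x_k=|\hat{\mathsf a}_1(k)\hat{\mathsf a}_2(k)\hat{\mathsf a}_3(k)|^{1/3}.$$
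Hölder's inequality gives $\|x\|_2\le18$.

For a monomial $m$ in five variables of degree at least two, let $W_m=\sum_{k\ge0}m(z_{k-2},\dots,z_{k+2})\eta_k$. In degree two these are the signals $B_{d,e}(\mathsf z_{i+1},\mathsf z_{i+2})$. If every player stores $W_m$ in a register, the signals $B_{0,e}(W_m,\mathsf z_{i+2})$ supply the next degree. So finitely many registers make all $W_m$ up to any prescribed degree into signals.

Next, store $W_m^2$ for $m=z_k^2$, $z_k^4$ and $z_k^2z_{k+1}^2$. The means of these registers are signals, and they equal
$$\sum_k x_k^{24},\qquad\sum_k x_k^{48},\qquad\sum_k x_k^{24}x_{k+1}^{24}.$$
The numbers $z_0,z_1,z_2$ are signals too. Consequently $b$, $H$ and $F(x)_0$ are continuous functions of the signal.

For $k\ge1$, (11) gives $F(x)_k=\phi(z_{k-2},\dots,z_{k+2},b)$. Here $\phi$ is continuous on $[0,\infty)^6$ and vanishes when its first five arguments are at most $\zeta^6$. Divide $\phi$ by the sum of the squares of those arguments. Approximate the continuous quotient by a polynomial on the relevant compact set, and multiply back. The resulting errors, summed over $k$, are at most $5\|z\|_2^2$ times the error of that approximation.

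This approximates $\sum_{k\ge1}F(x)_k\eta_k$, up to a multiple of $\eta_0$, by a combination of the $W_m$ whose coefficients are polynomials in $b$. The coefficient of $\eta_0$ can be corrected using the signals just listed. Thus, for any $0<\delta'<1$, some continuous function $\Phi^{\mathsf a}$ satisfies
$$\Big\|\Phi^{\mathsf a}(g_i)-\sum_{k\ge0}F(x)_k\eta_k\Big\|_\infty\le\delta' . \tag{14}$$
The sum is bounded by 16, so we may truncate $\Phi^{\mathsf a}$ to $[-17,17]$. The equation for the main register is $\mathsf a_i=\Phi^{\mathsf a}(g_i)$. By (12), the other right-hand sides can be truncated at levels never reached in the computation above. This defines a bounded continuous $\Phi$.

Suppose that $\max_i\|f_i-\Phi(g_i)\|_2\to0$ along a sequence of configurations. Eventually $\|\mathsf a_i\|_2\le18$, and all signals lie in a fixed ball, on which $\Phi$ is uniformly continuous. By (12) and induction along the registers, each auxiliary register is $o(1)$ in $L^2$ from the value computed exactly from $(\mathsf a_1,\mathsf a_2,\mathsf a_3)$. Then (14) and Bessel's inequality give $\|\hat{\mathsf a}_i-F(x)\|_2\le\delta'+o(1)$ for each $i$.

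The number $x_k$ lies between the least and the greatest of the three numbers $|\hat{\mathsf a}_i(k)|$. Hence $\|x-F(x)\|_2\le\sqrt3\,\delta'+o(1)$. This contradicts Lemma A.4 if $\delta'$ was chosen small enough.

It remains to smooth $\Phi$. Only configurations with $\|f_i\|_2\le\|\Phi\|_\infty+1$ matter, and their signals lie in a fixed ball. Approximate $\Phi$ closely on that ball by a function in $C_c^\infty$ whose supremum norm is no larger. ∎

#### A.4.3 The game

Let $\pi$ be the product of the uniform law on the unit sphere $\mathbb S^{D-1}$ and the Cauchy law on $\mathbb R$. There is a bounded Borel function $C$ with values in $\mathbb R^J$ such that
$$\Phi(g)=\int C(\theta,s)\operatorname{sgn}(\langle\theta,g\rangle-s)\,\pi(d\theta,ds)\qquad\text{for all }g\in\mathbb R^D. \tag{15}$$
Representations of this kind are known (Kůrková, Kainen and Kreinovich, 1997), and we recall the proof. Since $D$ is odd, Fourier inversion in polar coordinates gives $\Phi(g)=\int\phi_\theta(\langle\theta,g\rangle)\,d\theta$. Here $\phi_\theta(s)$ is a constant multiple of $\int_{\mathbb R}r^{D-1}(\mathcal F\Phi)(r\theta)e^{\mathrm irs}dr$, so it is a Schwartz function uniformly in $\theta$. Now use $\phi_\theta(x)=\frac12\int\phi_\theta'(s)\operatorname{sgn}(x-s)\,ds$ and divide by the Cauchy density.

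*Types.* Let $\Omega=X\times\mathbb S^{D-1}\times[-\infty,\infty]$, and write $\omega_i=(x_i,\theta_i,s_i)$. The pairs $(\theta_i,s_i)$ have law $\pi$ and are independent of each other and of everything else. Fix $0<\rho\le1/8$. To generate $(x_1,x_2,x_3)$, first draw an unobserved $\mathbf d$ uniformly from $\{-2,-1,0,1,2,*\}^3$.

If some $d_i=*$, the $x_i$ are independent. Otherwise, for each integer $k$ with all $k+d_i\ge0$, the triple $(\eta_{k+d_i}(x_i))_i$ has density
$$1+\rho\,\eta_{k+d_1}(x_1)\,\eta_{k+d_2}(x_2)\,\eta_{k+d_3}(x_3)$$
with respect to the product law. These triples and all remaining coordinates are mutually independent. Integrating out any one player removes the term containing $\rho$. So the types are pairwise independent, each type is independent of $\mathbf d$, and the prior is cyclically invariant.

The products $\eta_E=\prod_{k\in E}\eta_k$, over finite sets $E$ of nonnegative integers, form an orthonormal basis of $L^2(X)$. Computing on this basis, we find that when $(d_i,d_{i+1},d_{i+2})=(0,d,e)$,
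$$\mathbb E[f(x_{i+1})f'(x_{i+2})\mid x_i,\mathbf d]=\sum_E\rho^{|E|}\,\mathbb E[f\eta_{E+d}]\,\mathbb E[f'\eta_{E+e}]\,\eta_E(x_i).$$
The empty set contributes $\mathbb Ef\,\mathbb Ef'$, and the singletons contribute $\rho B_{d,e}(f,f')$. By Cauchy–Schwarz, the other terms total at most $4\rho^2\|f\|_2\|f'\|_2$ in absolute value. Put
$$w^i_{d,e}=\frac{216}\rho\Big(\mathbf 1\{(d_i,d_{i+1},d_{i+2})=(0,d,e)\}-\mathbf 1\{\mathbf d=(*,*,*)\}\Big).$$
Then
$$\big\|\mathbb E[w^i_{d,e}\,f(x_{i+1})f'(x_{i+2})\mid x_i]-B_{d,e}(f,f')\big\|_\infty\le4\rho\|f\|_2\|f'\|_2. \tag{16}$$

*Payoffs.* The actions are $A_i\in\{-1,1\}$. Put $Y_i=C(\theta_i,s_i)A_i$. Let $Z_i\in\mathbb R^D$ list, in the order of (13) and with the same padding,
$$\eta_0(x_i),\qquad Y_{i+1}^j,\qquad Y_{i+1}^j\eta_k(x_{i+1}),\qquad w^i_{d,e}Y_{i+1}^jY_{i+2}^{j'} .$$
For each action profile, the payoff of player $i$ is the conditional expectation, given the three types, of
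$$A_i\,\frac{\langle\theta_i,Z_i\rangle-s_i}{1+|s_i|}.$$
This defines a three-player matching game with bounded Borel payoffs.

*Absence of approximate equilibria.* Given a strategy profile, define the configuration $f_i(x)=\mathbb E[Y_i\mid x_i=x]$. It is bounded by $\|C\|_\infty$. Conditionally on $(x_1,x_2,x_3,\mathbf d)$, the $Y_i$ are independent with means $f_i(x_i)$. Thus $\tilde g_i=\mathbb E[Z_i\mid\omega_i]$ depends only on $x_i$. By (16), $\|\tilde g_i-g_i\|_\infty\le K\rho$, with $K$ independent of $\rho$ and of the profile.

Let $\bar A_i(\omega_i)$ be the mean action of player $i$, and put $h_i=(\langle\theta_i,\tilde g_i\rangle-s_i)/(1+|s_i|)$. In a Harsanyi $\delta$-equilibrium,
$$\mathbb E\big[|h_i|\,|\operatorname{sgn}h_i-\bar A_i|\big]\le\delta .$$
The Cauchy variable $s_i$ is independent of $(\theta_i,x_i)$, so for every $R>0$,
$$\mathbb P(|h_i|\le\sqrt\delta)\le\mathbb P(|s_i|>R)+(1+R)\sqrt\delta .$$
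Hence $\|\operatorname{sgn}h_i-\bar A_i\|_2\to0$ as $\delta\to0$, uniformly over $\delta$-equilibria. Multiply by $C(\theta_i,s_i)$ and integrate against $\pi$. By (15), $\|f_i-\Phi(\tilde g_i)\|_2\to0$, and so
$$\max_i\|f_i-\Phi(g_i)\|_2\le\operatorname{Lip}(\Phi)K\rho+o(1).$$
For $\rho$ and then $\delta$ small enough, this contradicts Lemma A.5.

Finally, approximate each of the eight functions $u(A,\cdot)$ in $L^1(\nu)$ by a continuous function, to within $\delta/32$. Every ex ante payoff changes by at most $\delta/4$. The resulting game has continuous payoffs and no Harsanyi $(\delta/2)$-equilibrium. ∎

### A.5 Proof of Corollary 4.1

By pairwise independence, we can choose the conditional law of the two opponents' types to have both marginals equal to $\xi$, for every own type. Changing the opponents' strategies one at a time shows that $\mathcal G$ is strongly Lipschitz with $\kappa=2n\|u\|_\infty$. A Bayesian equilibrium $\sigma$ would make $(\sigma,\sigma,\sigma)$ an exact equilibrium of the matching game, so there is none.

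For $0<h<1$, let $y_j\in\Delta$ give weight $1-h$ to action $j$ and spread the remaining weight uniformly over $S$. Comparing the regularized best response with the points $y_j$ shows that it loses at most
$$2h\|u\|_\infty+\epsilon\Big(\max_j\mathbf v(y_j)-\min_\Delta\mathbf v\Big)$$
relative to an exact best response. Choose $h$ and then $\epsilon$ small. A regularized equilibrium $\sigma$ would make $(\sigma,\sigma,\sigma)$ a Harsanyi $\delta$-equilibrium, contrary to Theorem 4.1. ∎
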